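# On the minimal entropy production by linear Langevin–Kramers dynamics at weak friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Langevin–Kramers dynamics steered between two Gaussian states in a finite time by an arbitrary time-dependent quadratic Hamiltonian. The optimal transport bound on the entropy production vanishes with the friction. We show that the infimum of the entropy production has instead a finite and generically non-zero limit, which we compute for any number of degrees of freedom.

The limit depends on the end states only through their normal-mode periods, and on the constant friction tensor only through its rank. If all momenta are damped, it equals the total change of the ordered periods divided by the duration. With fewer contacts to the bath, it is an explicit functional of the spectral shift function of the end states. For Stokes friction of any strength we prove a two-sided estimate, which yields the leading cost for large networks with few damped oscillators. The proofs rest on an exact mapping of the control problem onto an isoperimetric problem for antisymmetric matrices.

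## 1. Introduction

Trapped particles, micromechanical resonators and electric circuits with Johnson noise are, to a first approximation, linear Hamiltonian systems in contact with a heat bath. The contact is often weak and may involve only a few degrees of freedom. The control of such systems is a long-standing testing ground for finite-time thermodynamics [2, 3].

For over-damped dynamics, the least entropy production in a transition is proportional to the squared Wasserstein distance between the end states [4]. Muratore-Ginanneschi [1] posed the corresponding problem for Langevin–Kramers dynamics, with the whole Hamiltonian as control. He proved that the transport cost between position marginals remains a lower bound (see also [5, 6]), and found the Gaussian extremals of a single oscillator. These extremals have a feature with no over-damped counterpart: they are trigonometric functions of time, with a frequency fixed by the boundary conditions. Later work on Gaussian transitions, with fixed masses, has provided extremal equations, expansions around the over-damped limit and further bounds [7, 8, 9].

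We ask here what the oscillation found in [1] accomplishes, and what it costs in a network of many oscillators. The question is sharpest at weak friction. The transport bound then tends to zero, but so does the coupling through which all entropy must be exchanged. It is not evident whether the least cost vanishes, diverges or stays finite.

The paper is organized as follows. In section 2 we define the control problem. Throughout, states are Gaussian and Hamiltonians are quadratic, with no constraint on their size or sign. In section 3 we show that the entropy production is the kinetic energy of a curve, and that the areas swept by this curve determine the change of the symplectic spectrum of the state. We solve the resulting isoperimetric problem in sections 4 and 5. This gives our first main result, a two-sided estimate for Stokes friction of any strength (proposition 5.2).

In section 6 we derive the second main result. *As the friction tends to zero, the infimum $\mathcal E_\star$ of the entropy production converges to an explicit quantity which depends on the friction tensor only through its rank.* If all $d$ momenta are damped, then

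$$
\mathcal E_\star\;\longrightarrow\;\frac1{t_{\rm f}}\sum_{k=1}^d\big|T_{k;\rm f}-T_{k;\rm o}\big| . \tag{1}
$$

Here $t_{\rm f}$ is the duration, and $T_{k;\rm o}$, $T_{k;\rm f}$ are the ordered normal-mode periods of the Hamiltonians whose equilibria are the end states. In section 7 we solve the case of identical oscillators at any friction. In section 8 we show that the same cost governs a model controlled by springs alone.

Besides [1], two earlier results are close to ours. Rolandi and Perarnau-Llobet [10] found a cycloidal protocol, with cost linear in the level displacement, for one slowly driven fermionic mode at high temperature. Brockett [11] (see also [12]) found the shortest loop enclosing a prescribed antisymmetric matrix of areas. Our problem prescribes only the *spectra* of a matrix before and after the areas are added to it, and allows several loops. Brockett's formula is the case of one loop and zero initial spectrum.

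## 2. Linear dynamics and admissible controls

On the phase space $\mathbb R^{2d}\ni x=(q,p)$ we consider

$$
\mathrm d\chi_t=M\,\mathsf H_t\chi_t\,\mathrm dt+\sqrt{2/\beta}\;G^{1/2}\,\mathrm d\omega_t,\qquad M=J-G,\qquad J=\begin{bmatrix}0&1_d\\-1_d&0\end{bmatrix}. \tag{2}
$$

The friction tensor $G$ is constant, symmetric and positive semidefinite, of rank $r\ge1$. We speak of *Stokes friction* when $G=\gamma P_r$, where $\gamma>0$ and $P_r$ projects onto $p_1,\dots,p_r$. The model of [1] corresponds to $r=d$. The control is the Hamiltonian $x\cdot\mathsf H_tx/2$, with $\mathsf H_t$ any smooth path of symmetric matrices on $[0,t_{\rm f}]$.

A *state* is a centered Gaussian law with covariance $\Sigma/\beta$, where $\Sigma>0$. The eigenvalues of $J\Sigma$ are $\pm\mathrm i\nu_k$, and $\nu_1\ge\dots\ge\nu_d>0$ is the *symplectic spectrum*. The state is the equilibrium of $\mathsf H=\Sigma^{-1}$, whose periods are $T_k=2\pi\nu_k$. By Williamson's theorem [13], two states have the same symplectic spectrum if and only if $\Sigma'=S\Sigma S^\top$ with $S$ symplectic.

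The non-equilibrium Helmholtz energy density of [1] has Hessian $\mathsf A=\mathsf H-\Sigma^{-1}$. In terms of $\mathsf A$, the covariance equation and the entropy production read

$$
\dot\Sigma=M\mathsf A\Sigma+\Sigma\mathsf AM^\top,\qquad \mathcal E=\int_0^{t_{\rm f}}\mathrm dt\,\operatorname{Tr}(G\mathsf A\Sigma\mathsf A). \tag{3}
$$

Any smooth symmetric $\mathsf A_t$ preserves positivity of $\Sigma_t$ and defines an admissible $\mathsf H_t$. We therefore take $\mathsf A$ as the control. We denote by $\mathcal E_\star$ the infimum of $\mathcal E$ over controls steering $\Sigma_{\rm o}$ exactly to $\Sigma_{\rm f}$.

Let $D_G(\Sigma,\Sigma')$ be the infimum of the length $\int\mathrm dt\,[\operatorname{Tr}(G\mathsf A\Sigma\mathsf A)]^{1/2}$ over piecewise smooth controls joining $\Sigma$ to $\Sigma'$. Since (3) has no drift, protocols can be reversed and reparametrized. Thus $D_G$ is symmetric, obeys the triangle inequality, and

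$$
t_{\rm f}\,\mathcal E_\star=D_G(\Sigma_{\rm o},\Sigma_{\rm f})^2. \tag{4}
$$

One inequality in (4) is Cauchy–Schwarz. For the other, run a protocol at nearly constant speed, bringing it smoothly to rest at its finitely many junctions.

A symplectic change of variables gives

$$
D_{SGS^\top}(S\Sigma S^\top,S\Sigma'S^\top)=D_G(\Sigma,\Sigma'). \tag{5}
$$

We write $\|\cdot\|$ for the Frobenius norm and $Z_s=s\,1_d\oplus s^{-1}1_d$ for the symplectic squeezing. The next two facts are proved in the appendices.

**Proposition 2.1.** *For $G\neq0$, the function $D_G(\Sigma,\Sigma')$ is finite, continuous in $(\Sigma,\Sigma')$, and jointly upper semicontinuous in $(G,\Sigma,\Sigma')$.*

**Proposition 2.2.** *For any piecewise smooth path $S_t$, $0\le t\le1$, of symplectic matrices,*

$$
D_G(S_0\Sigma S_0^\top,S_1\Sigma S_1^\top)\le\int_0^1\mathrm dt\,\|G^{1/2}J\dot S_t\Sigma^{1/2}\|. \tag{6}
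$$

## 3. From entropy production to areas

The matrix $M$ is invertible. Indeed, $Mx=0$ implies $x\cdot Gx=0$, hence $Gx=0$ and $Jx=0$. We split $-M^{-1}$ into symmetric and antisymmetric parts:

$$
-M^{-1}=\Gamma+\Omega,\qquad \Gamma=M^{-\top}GM^{-1}=CC^\top,
$$

where $C$ has $r$ columns. For Stokes friction, $\Omega=J$ and $\Gamma$ is $\gamma$ times the projector onto $q_1,\dots,q_r$.

To a factorization $\Sigma=FF^\top$ we associate

$$
Y=F^\top C,\qquad W=F^\top\Omega F .
$$

The antisymmetric matrix $W$ is similar to $\Omega\Sigma$. For Stokes friction its eigenvalues are therefore $\pm\mathrm i\nu_k$. We also set

$$
\rho(\Sigma)=\|Y\|=(\operatorname{Tr}\Gamma\Sigma)^{1/2}.
$$

For Stokes friction, $\rho^2$ is $\beta\gamma$ times the total position variance of the damped oscillators.

**Proposition 3.1.** *Let $F_t$ be a smooth path of invertible matrices. Then $\mathsf A=M^{-1}\dot FF^{-1}$ is symmetric if and only if*

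$$
\dot W=\dot YY^\top-Y\dot Y^\top. \tag{7}
$$

*In that case $\Sigma=FF^\top$ solves (3), and the entropy production rate is $\|\dot Y\|^2$. Every protocol arises in this way.*

*Proof.* We have $-F^\top\mathsf AF=Y\dot Y^\top+F^\top\Omega\dot F$. Subtracting the transpose gives $Y\dot Y^\top-\dot YY^\top+\dot W$, which proves the first claim. The equation $\dot F=M\mathsf AF$ implies the covariance equation, and

$$
\operatorname{Tr}(F^\top\mathsf AG\mathsf AF)=\operatorname{Tr}(\dot F^\top\Gamma\dot F)=\|\dot Y\|^2 .
$$

Conversely, given a protocol, solve $\dot F=M\mathsf AF$ with $F_0=\Sigma_{\rm o}^{1/2}$. ∎

Equation (7) says that the increment of $W$ is, up to orientation, twice the sum of the area matrices swept by the columns of $Y$. It contains no friction coefficient.

Centering the states is no restriction. If linear terms are allowed in the Hamiltonian, the mean $\mu$ is controlled independently and contributes $\beta\,\dot\mu\cdot\Gamma\dot\mu$ to the rate. A displacement $\Delta\mu$ adds $\beta\,\Delta\mu\cdot\Gamma\Delta\mu/t_{\rm f}$ to $\mathcal E_\star$.

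## 4. A general bound from the spectral shift

For a Hermitian matrix $L$, let $N(\nu;L)$ count the eigenvalues larger than $\nu$. For real antisymmetric matrices $W,W'$ of equal size, we introduce the spectral shift function $\xi(\nu)=N(\nu;-\mathrm iW')-N(\nu;-\mathrm iW)$ and the cost

$$
\boxed{\;\mathcal C_r(W,W')=2\pi\int_0^\infty\mathrm d\nu\,\sum_{j\ge0}\big(|\xi(\nu)|-jr\big)_+\;} \tag{8}
$$

which is continuous in the eigenvalues. Without arguments, $\mathcal C_r$ denotes (8) evaluated on the symplectic spectra of the end states, that is, with

$$
\xi(\nu)=\#\{k:\nu_{k;\rm f}>\nu\}-\#\{k:\nu_{k;\rm o}>\nu\}.
$$

Let $I(\nu)$ be the set of $k$ such that exactly one of $\nu_{k;\rm o}$, $\nu_{k;\rm f}$ exceeds $\nu$. Both lists are ordered. Hence $I(\nu)$ consists of $|\xi(\nu)|$ consecutive integers, on which $\nu_{k;\rm f}-\nu_{k;\rm o}$ has the sign of $\xi(\nu)$. In particular,

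$$
\mathcal C_r=\sum_{k}|T_{k;\rm f}-T_{k;\rm o}|\quad(r\ge d),\qquad \mathcal C_1=\pi\int_0^\infty\mathrm d\nu\,|\xi|\,(|\xi|+1).
$$

For $r\le d$, divide the indices into *groups* according to their residue $a$ modulo $r$. Let $\mathcal C_1^{(a)}$ be the one-contact cost of the two sublists belonging to group $a$. The numbers $m_a$ of elements of $I(\nu)$ in the various groups differ by at most one. Therefore $\sum_a(m_a-j)_+=(|\xi|-jr)_+$ for each integer $j$, and

$$
\mathcal C_r=\sum_{a=1}^r\mathcal C_1^{(a)}. \tag{9}
$$

**Proposition 4.1.** *Let $(Y,W)$ be a continuous, piecewise smooth solution of (7) on $[0,1]$, with $Y$ of size $n\times r$ and $Y_0=Y_1$. Then*

$$
\int_0^1\mathrm dt\,\|\dot Y\|^2\ge\mathcal C_r(W_0,W_1).
$$

*If equality holds, $Y$ is a trigonometric polynomial.*

*Proof.*

**First step.** As in Hurwitz's proof of the isoperimetric inequality, we expand $Y_t=\sum_{k\in\mathbb Z}c_ke^{2\pi\mathrm ikt}$, with $c_{-k}=\bar c_k$. For $k\ge1$ set $B_k=4\pi k\,c_kc_k^*$. This matrix is positive semidefinite and has rank at most $r$. With $L_t=-\mathrm iW_t$, Parseval's identity yields

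$$
L_1=L_0+\sum_{k\ge1}(B_k-\bar B_k),\qquad \int_0^1\mathrm dt\,\|\dot Y\|^2=2\pi\sum_{k\ge1}k\operatorname{Tr}B_k. \tag{10}
$$

**Second step.** Adding a positive semidefinite matrix $B$ raises the counting function by an amount between $0$ and $\operatorname{rank}B$. The integral of this increase over $\mathbb R$ is $\operatorname{Tr}B$. We use the rank to control low harmonics and the trace to control high ones.

Fix $j\ge0$ and let $L^{(j)}=L_0+\sum_{1\le k\le j}(B_k-\bar B_k)$. Then

$$
|N(\nu;L^{(j)})-N(\nu;L_0)|\le jr,\qquad \int_{\mathbb R}\mathrm d\nu\,|N(\nu;L_1)-N(\nu;L^{(j)})|\le2\sum_{k>j}\operatorname{Tr}B_k .
$$

The Hermitian matrices $L_1$ and $L^{(j)}$ are purely imaginary, so their spectra are symmetric about zero. Exactly half of the last integral thus comes from $\nu>0$. Combining the two estimates,

$$
\int_0^\infty\mathrm d\nu\,(|\xi|-jr)_+\le\sum_{k>j}\operatorname{Tr}B_k. \tag{11}
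$$

Summing over $j\ge0$ and using (10) proves the inequality. If equality holds, it holds in (11) for every $j$. Taking $j=n$ gives $B_k=0$ for $k>n$. ∎

**Proposition 4.2.** *For any friction tensor of rank $r$, every protocol from $\Sigma_{\rm o}$ to $\Sigma_{\rm f}$ satisfies*

$$
\sqrt{t_{\rm f}\,\mathcal E}\ \ge\ \mathcal C_r(W_{\rm o},W_{\rm f})^{1/2}-\rho(\Sigma_{\rm o})-\rho(\Sigma_{\rm f}). \tag{12}
$$

*Proof.* Close the curve $Y$ of proposition 3.1 by joining its endpoints to the origin with straight segments. The right-hand side of (7) vanishes on these segments. The closed curve has length at most $\sqrt{t_{\rm f}\mathcal E}+\rho(\Sigma_{\rm o})+\rho(\Sigma_{\rm f})$. Parametrize it on $[0,1]$ at nearly constant speed and apply proposition 4.1. ∎

## 5. Protocols approaching the bound

We first saturate proposition 4.1 for one contact. To obtain a protocol from the optimal loop, we must also show that the loop avoids degenerate states.

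**Proposition 5.1.** *Suppose that the symplectic spectra of the end states differ. Then (7) has a smooth solution on $[0,1]$, with $Y=y\in\mathbb R^{2d}$, such that:*

1. *$W_0$ and $W_1$ have eigenvalues $\pm\mathrm i\nu_{k;\rm o}$ and $\pm\mathrm i\nu_{k;\rm f}$ respectively;*
2. *$y_0=y_1=0$ and $\int_0^1\mathrm dt\,\|\dot y\|^2=\mathcal C_1$;*
3. *$W_t$ is invertible for all $t$, and $y_t\ne0$ for $0<t<1$.*

*Proof.*

**First step: making all eigenvalues move upwards.** Set $(a_k,b_k)=\pm(\nu_{k;\rm o},\nu_{k;\rm f})$, choosing each sign so that $a_k\le b_k$. Let

$$
n_0(\lambda)=\#\{k:a_k>\lambda\},\qquad\zeta(\lambda)=\#\{k:a_k\le\lambda<b_k\}.
$$

Then $n_0+\zeta$ is the counting function of the $b_k$. By the description of $I(\nu)$, we have $\zeta(\pm\nu)=(\pm\xi(\nu))_+$ for almost every $\nu>0$.

Each function $n_j=\min(n_0+j,\,n_0+\zeta)$ is right-continuous, integer valued, and decreases from $d$ to $0$. It is thus the counting function of a list of $d$ real numbers. Since $n_j-n_{j-1}$ is the indicator of $\{\zeta\ge j\}$, consecutive lists interlace.

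We now use the converse of the interlacing theorem [14, §4.3]. It states that if a Hermitian matrix $K$ has eigenvalues $\lambda_k$, and $\mu_1\ge\lambda_1\ge\mu_2\ge\dots\ge\mu_d\ge\lambda_d$, then $K+vv^*$ has eigenvalues $\mu_k$ for some vector $v$. Starting from $K_0=\operatorname{diag}(a_k)$, we obtain matrices $K_j=K_{j-1}+v_jv_j^*$ with counting functions $n_j$. The eigenvalues of $K_d$ are the $b_k$. Taking traces,

$$
\|v_j\|^2=\big|\{\nu>0:|\xi(\nu)|\ge j\}\big| .
$$

**Second step: the loop.** Take any $W_0$ with the required eigenvalues. Choose a $2d\times d$ matrix $Q$ of eigenvectors such that $[Q,\bar Q]$ is unitary and $-\mathrm iW_0=QK_0Q^*-\overline{QK_0Q^*}$. Define

$$
y_t=2\operatorname{Re}\sum_{j=1}^d\frac{e^{2\pi\mathrm ijt}-1}{\sqrt{4\pi j}}\;Qv_j, \tag{13}
$$

and obtain $W_t$ by integrating (7). In (10) we have $B_j=Qv_jv_j^*Q^*$. Therefore $-\mathrm iW_1=QK_dQ^*-\overline{QK_dQ^*}$ has eigenvalues $\pm b_k$. The energy is $2\pi\sum_jj\|v_j\|^2=\mathcal C_1$.

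**Third step: non-degeneracy.** We combine symmetry with analyticity, as is done in [12] to locate cut points. Suppose that for some $0<s<1$ an orthogonal matrix $R$ satisfies $Ry_s=y_s$ and $RW_sR^\top=W_s$.

Replace the solution on $[s,1]$ by $(Ry,RWR^\top)$. The result is again a solution of (7) with a closed curve, and has the same energy and the same end spectra. By proposition 4.1 the new curve is a trigonometric polynomial. It agrees with $y$ on $[0,s]$, hence everywhere. Thus $Ry_t=y_t$ on $[s,1]$, and by analyticity for all $t$. Integrating (7) backwards from $s$ gives $RW_0R^\top=W_0$.

If $y_s=0$, we may take $R=-1$. This gives $y\equiv0$, contradicting $\mathcal C_1>0$.

If $W_s$ is singular, its kernel has dimension at least two and contains a unit vector $e\perp y_s$. We may then take $R=1-2ee^\top$. Conjugation by $R$ reverses the sign of the Pfaffian, so $\operatorname{Pf}W_0=0$. This contradicts the invertibility of $W_0$. ∎

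We can now state the first main result.

**Proposition 5.2.** *For Stokes friction $G=\gamma P_r$, with any $\gamma>0$ and $1\le r\le d$, and for any two states,*

$$
\Big|\sqrt{t_{\rm f}\,\mathcal E_\star}-\sqrt{\mathcal C_r}\Big|\le\rho(\Sigma_{\rm o})+\rho(\Sigma_{\rm f}). \tag{14}
$$

*Proof.* The lower bound is (12). We prove the upper bound for $D_G$ in three steps.

**First step.** If $\Sigma$ and $\Sigma'$ have the same symplectic spectrum, then

$$
D_G(\Sigma,\Sigma')\le\rho(\Sigma)+\rho(\Sigma'). \tag{15}
$$

To see this, choose a smooth symplectic path with $S_0=1$ and $S_1\Sigma S_1^\top=\Sigma'$. Concatenate three paths: $Z_s$ with $s$ decreasing from $1$ to $\varepsilon$, then $Z_\varepsilon S_t$, then $Z_sS_1$ with $s$ returning to $1$. The integrand in (6) involves only the first $r$ position rows of the path. The three contributions are therefore $(1-\varepsilon)\rho(\Sigma)$, $O(\varepsilon)$ and $(1-\varepsilon)\rho(\Sigma')$. Let $\varepsilon\downarrow0$.

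**Second step.** Divide the oscillators into the groups of (9). Each group contains exactly one damped oscillator, and we control the groups independently. Fix a small $\delta>0$.

A group whose two sublists coincide is kept at rest, with $\mathsf A=0$. We place it in a state having that spectrum, squeezed so that $\rho\le\delta$.

For any other group, take the solution of proposition 5.1 for its two sublists. Restrict it to $[\delta,1-\delta]$ and add the constant $W_0-W_\delta$ to $W_t$. For small $\delta$ this gives a solution of (7) with $y\neq0$ and $W$ invertible throughout.

The general linear group acts transitively on such pairs by $(y,W)\mapsto(F^\top y,F^\top WF)$. This follows from the linear Darboux theorem and the transitivity of the symplectic group on non-zero vectors. The orbit map $F\mapsto(F^\top C,F^\top JF)$ is thus a fibre bundle, and our solution lifts to a smooth path $F_t$. By proposition 3.1 this path is a protocol.

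Run all groups in parallel. By (9) and Cauchy–Schwarz, the resulting protocol has length at most $\sqrt{\mathcal C_r}$. Call its end states $\Sigma_-^\delta$ and $\Sigma_+^\delta$. The first has exactly the spectrum of $\Sigma_{\rm o}$. As $\delta\downarrow0$, the spectrum of the second tends to that of $\Sigma_{\rm f}$, and $\rho(\Sigma_\pm^\delta)\to0$.

**Third step.** Use Williamson's normal form to choose $\Sigma_{\rm f}^\delta\to\Sigma_{\rm f}$ with the spectrum of $\Sigma_+^\delta$. Applying (15) twice,

$$
D_G(\Sigma_{\rm o},\Sigma^\delta_{\rm f})\le\rho(\Sigma_{\rm o})+\rho(\Sigma_-^\delta)+\sqrt{\mathcal C_r}+\rho(\Sigma_+^\delta)+\rho(\Sigma_{\rm f}^\delta).
$$

Proposition 2.1 allows us to let $\delta\downarrow0$. ∎

## 6. Weak friction and large network asymptotics

### 6.1. Weak friction

For Stokes friction the right-hand side of (14) is $O(\sqrt\gamma)$, which proves (1). The limit extends to arbitrary friction tensors, including those acting on canonically conjugate variables.

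**Proposition 6.1.** *Let $G=\gamma G_0$, with $G_0$ any fixed positive semidefinite matrix of rank $r\ge1$. For fixed end states and duration,*

$$
\lim_{\gamma\downarrow0}\mathcal E_\star=\frac{\mathcal C_r}{t_{\rm f}}.
$$

*Proof.* As $\gamma\downarrow0$ we have $\Omega\to J$ and $\Gamma\to0$. The lower bound thus follows from (12). For the upper bound, set $r'=\min(r,d)$ and note that $\mathcal C_{r'}=\mathcal C_r$.

**First step.** Every $d$-dimensional subspace of $\mathbb R^{2d}$ has a Lagrangian complement. Indeed, in a suitable Darboux basis and for some $k\le d/2$, the subspace is spanned by $e_i,f_i$ for $i\le k$ and by $e_i$ for $i>2k$. A Lagrangian complement is spanned by $e_{k+i}+f_i$ and $f_{k+i}+e_i$ for $i\le k$, and by $f_i$ for $i>2k$.

Apply this to a $d$-dimensional subspace contained in, or containing, $\ker G_0$. The form $G_0$ has rank $r'$ on the complement. By (5), we may therefore assume that the momentum block of $G_0$ equals that of $P_{r'}$.

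**Second step.** Fix $\varepsilon>0$ and put $s=\sqrt{\varepsilon/\gamma}\ge1$. The derivative of $Z_u$ has operator norm one for $u\geq1$. Hence (6) gives

$$
D_G(\Sigma,Z_s\Sigma Z_s)\le(\varepsilon\operatorname{Tr}G_0\operatorname{Tr}\Sigma)^{1/2}.
$$

By (5), the distance between the squeezed end states is $D_{G'}(\Sigma_{\rm o},\Sigma_{\rm f})$, where $G'=\gamma Z_s^{-1}G_0Z_s^{-1}$. As $\gamma\downarrow0$, we have $G'\to\varepsilon P_{r'}$. Propositions 2.1 and 5.2 yield

$$
\limsup_{\gamma\downarrow0}D_G(\Sigma_{\rm o},\Sigma_{\rm f})\le D_{\varepsilon P_{r'}}(\Sigma_{\rm o},\Sigma_{\rm f})+O(\sqrt\varepsilon)\le\sqrt{\mathcal C_r}+O(\sqrt\varepsilon).
$$

Let $\varepsilon\downarrow0$. ∎

We note three consequences.

1. Changing the common period of $d$ identical oscillators by $\Delta T$ costs, in the limit, $d\,|\Delta T|/t_{\rm f}$ with $d$ contacts. With one contact it costs $d(d+1)|\Delta T|/(2t_{\rm f})$. In (13), modes that cross the same spectral interval must use successively higher harmonics.
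2. The cost is not additive over independent oscillators. Two damped oscillators can exchange periods at zero limiting cost, whereas controlling them separately costs $2|\Delta T|/t_{\rm f}$.
3. Undamped auxiliary oscillators that begin and end in the same state, independent of the system, leave $\xi$ unchanged. They do not lower the limit.

### 6.2. Large networks at fixed friction

**Proposition 6.2.** *Fix a Stokes friction $\gamma>0$ and let $d\to\infty$ with $r/d\to0$. Suppose that the periods of the end states, and the end position variances of the damped oscillators, are uniformly bounded. Suppose also that the empirical distributions of the periods converge weakly, with limiting distribution functions $\Phi_{\rm o}$ and $\Phi_{\rm f}$. Then*

$$
\lim\frac{2\,r\,t_{\rm f}}{d^2}\,\mathcal E_\star=\int_0^\infty\mathrm dT\,\big[\Phi_{\rm f}(T)-\Phi_{\rm o}(T)\big]^2 .
$$

*Proof.* Comparison with an integral gives

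$$
0\le\sum_{j\ge0}(m-jr)_+-\frac{m^2}{2r}\le m .
$$

Since $|\xi|\le d$, dominated convergence shows that $2r\,\mathcal C_r/d^2$ has the stated limit. The right-hand side of (14) is $O(\sqrt r)=o(d/\sqrt r)$. ∎

The leading cost is thus given by the Cramér distance between the distributions of periods, whatever the friction.

## 7. A case solvable at any friction

**Proposition 7.1.** *Let $G=\gamma P_d$. For $\mathrm i=\mathrm o,\mathrm f$, suppose that $\Sigma_{\rm i}$ consists of $d$ independent copies of a one-oscillator state with $\Sigma_{qq}=\sigma_{\rm i}^2$ and symplectic eigenvalue $\nu_{\rm i}$. Then*

$$
\frac{t_{\rm f}\,\mathcal E_\star}{d}=\max_{0\le\theta<\pi}\Big\{2\theta\,|\nu_{\rm f}-\nu_{\rm o}|+\frac{\gamma\theta}{\sin\theta}\big[(\sigma_{\rm o}^2+\sigma_{\rm f}^2)\cos\theta-2\sigma_{\rm o}\sigma_{\rm f}\big]\Big\}. \tag{16}
$$

*Proof.* By (4) we may take $t_{\rm f}=1$. Along any protocol, let $V=\sum_k\nu_k=\frac12\operatorname{Tr}(W^\top W)^{1/2}$. Let $O$ be the polar factor of $W$, which is orthogonal and antisymmetric. By (7), $\dot V$ is the Frobenius product of $\dot Y$ with $OY$. Likewise, $\rho\dot\rho$ is the product of $\dot Y$ with $Y$. The matrices $Y$ and $OY$ are orthogonal to each other and have norm $\rho$. Hence

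$$
\|\dot Y\|^2\ \ge\ \dot\rho^2+\dot V^2/\rho^2\ \ge\ \dot\rho^2-\theta^2\rho^2+2\theta|\dot V|. \tag{17}
$$

For $0\le\theta<\pi$, the integral of $\dot\rho^2-\theta^2\rho^2$ with given endpoints is minimized by the positive function

$$
\rho^\theta_t=\frac{\rho_{\rm o}\sin(\theta(1-t))+\rho_{\rm f}\sin(\theta t)}{\sin\theta}.
$$

Inserting $\rho_{\rm i}^2=\gamma d\sigma_{\rm i}^2$ gives the lower bound in (16).

For the upper bound it suffices to take $d=1$. The quantity $\theta\int_0^1\mathrm dt\,(\rho_t^\theta)^2$ vanishes at $\theta=0$ and diverges as $\theta\uparrow\pi$. Choose $\theta$ so that it equals $|\nu_{\rm f}-\nu_{\rm o}|$.

Let $y\in\mathbb R^2$ have modulus $\rho^\theta_t$ and angular velocity $\pm\theta$. For the appropriate sign, (7) gives $W_t=\nu_tJ$, with $\nu_t$ moving monotonically from $\nu_{\rm o}$ to $\nu_{\rm f}$. Both inequalities in (17) are then equalities. Lift this solution as in section 5. Its end states differ from the assigned ones by shears $p\mapsto p+cq$, which cost nothing by (6). ∎

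This explains the oscillation of the extremals in [1]: they describe a vector $y$ which rotates uniformly in order to sweep area. As $\gamma\downarrow0$ with $\nu_{\rm f}\ne\nu_{\rm o}$, its path closes into a circle through the origin.

Inequality (17) also shows what weak friction demands of the control. A protocol that changes $\sum_k\nu_k$ at bounded cost in a fixed time must transiently produce position variances of order at least $1/\gamma$.

## 8. Kinetic-plus-potential Hamiltonians

So far the control has been allowed to act on the momenta. We now show that springs suffice if the contacts are massless and an arbitrarily small error in the final state is tolerated.

Consider $d$ undamped unit masses with phase space coordinates $x=(q,p)$, and $r\le d$ over-damped beads with positions $z\in\mathbb R^r$:

$$
\mathrm dx=J\partial_xH\,\mathrm dt,\qquad\gamma\,\mathrm dz=-\partial_zH\,\mathrm dt+\sqrt{2\gamma/\beta}\,\mathrm d\omega_t,\qquad H=\tfrac12\|p\|^2+U_t(z,q).
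$$

Here $U_t$ is a quadratic form with smooth coefficients, not necessarily confining. The end states are $\sigma^21_r\oplus\Sigma_{\rm o}$ and $\sigma^21_r\oplus\Sigma_{\rm f}$. Take the infimum of the entropy production over protocols ending within $\varepsilon$ of the target, and let $\mathcal E_{\rm mech}$ be its limit as $\varepsilon\downarrow0$.

**Proposition 8.1.** *For all $\gamma,\sigma>0$,*

$$
\sqrt{\mathcal C_r}-2\sigma\sqrt{\gamma r}\ \le\ \sqrt{t_{\rm f}\,\mathcal E_{\rm mech}}\ \le\ \sqrt{\mathcal C_r}.
$$

*In particular, at any friction, $\mathcal E_{\rm mech}\to\mathcal C_r/t_{\rm f}$ as $\sigma\downarrow0$.*

*Proof.* Equations (3) hold with $G=\gamma^{-1}1_r\oplus0$ and $M=(-\gamma^{-1}1_r)\oplus J$. Propositions 3.1 and 4.2 require only that $M$ be invertible with symmetric part $-G$. They apply with $\Gamma=\gamma1_r\oplus0$ and $\Omega=0\oplus J$. The right-hand side of (12) is continuous in the final state, so the lower bound follows. We turn to the upper bound.

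**First step: a protocol with a general quadratic Hamiltonian.** Assign one bead to each group in (9). Take the solution $(y,W)$ of proposition 5.1 for that group, or $y=0$ if the two sublists coincide. Choose a smooth $F'_t$ with $F'^\top JF'=W$, and set

$$
F=\begin{bmatrix}\sigma&\gamma^{-1/2}y^\top\\ \sigma\gamma^{1/2}F'W^{-1}y&F'\end{bmatrix}.
$$

Since $y^\top W^{-1}y=0$, we have $\det F=\sigma\det F'\ne0$. The associated curve is $Y=(\sigma\sqrt\gamma,y)$. The lower blocks of $F^\top\Omega F$ are $\sigma\sqrt\gamma\,y$ and $W$, so (7) holds.

Running the groups in parallel on $[0,t_{\rm f}]$ costs exactly $\mathcal C_r/t_{\rm f}$. The end states are the assigned ones up to symplectic maps of $x$. The Hamiltonian has the form

$$
\tfrac12z\cdot u_tz+z\cdot\ell_tx+\tfrac12x\cdot h_tx,\qquad\ell_tJ\ell_t^\top=0. \tag{18}
$$

The last identity holds because different beads couple to different groups.

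**Second step: symplectic maps of $x$ are free.** This is a linear instance of small-time controllability by potentials [15], and we include the argument. Let $\mathcal S$ be the set of limits of propagators of the masses, decoupled from the beads, over durations tending to zero. It is a closed semigroup and contains all kicks $p\mapsto p+\Lambda q$ with $\Lambda$ symmetric.

The kick $\Lambda=(s-1)/\delta$, a free flight of duration $\delta$, and the kick $-\Lambda/s$ compose to $(q,p)\mapsto(sq+\delta p,\,p/s)$. Thus $Z_s\in\mathcal S$. Conjugating a flight of duration $s^{-2}$ by $Z_s$ and letting $s\to\infty$ shows that $\mathcal S$ contains the unit flight. Placing this flight between two kicks $\Lambda=-1$ gives $J$. Since $J^4=1$, and $J$ and the kicks generate the symplectic group, $\mathcal S$ is the whole group.

During these operations we let the beads diffuse freely. The entropy production rate is then $\gamma^{-1}\operatorname{Tr}(\Sigma^{-1})_{zz}$. It does not increase, because the conditional covariance of $z$ given $x$ only grows. Hence both the cost and the effect on the beads vanish with the duration.

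**Third step: splitting.** Divide $[0,t_{\rm f}]$ into steps of length $\delta$. At the beginning $t$ of a step, the identity in (18) provides an orthogonal symplectic $S$ such that $\ell_tS^{-1}x$ depends on $q$ alone. Apply $S$, evolve for a time $\delta$ with the potential $\frac12z\cdot u_tz+z\cdot\ell_tS^{-1}x$, and apply $S^{-1}$.

The result is evolution under (18) with frozen coefficients and with $h_t$ replaced by the bounded matrix $h'=S^\top P_dS$. Finish the step by applying $\exp[\delta J(h_t-h')]$ to $x$. The error in the covariance is $O(\delta^2)$ per step, uniformly. The entropy production rate does not depend explicitly on the $xx$ block of the Hamiltonian. Hence the final state and the cost converge, as $\delta\downarrow0$, to those of the first step.

Add one symplectic map at each end to match the assigned states. For fixed $\delta$, implement these finitely many maps by the second step, shorten the other intervals to keep the duration $t_{\rm f}$, and smooth the coefficients. The additional errors can be made arbitrarily small. ∎

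## 9. Discussion

Linear Hamiltonian motion conserves the symplectic spectrum, so only the bath can change it. We have shown that the price of this change survives the limit of vanishing friction and is given by (8). The transport bound of [1] measures a different effect, the displacement of the damped coordinates. By (14), it is of the size of the boundary terms $\rho^2$, and so is negligible wherever the spectral cost dominates them.

The results concern infima over unbounded controls. The lower bound relies on linearity, and we make no claim for anharmonic Hamiltonians. At finite friction and finite size, outside the case of section 7, we have determined the cost only within the margin (14).

An exact formula in that regime remains open. For one Stokes contact, proposition 3.1 relates it to the distance between orbits of the orthogonal group in the free step-two Carnot group studied in [11, 12].

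## Appendix A. Proof of proposition 2.1

For $\mathsf A=aa^\top$ and $\mathsf B=bb^\top$,

$$
M^{-1}[M\mathsf A,M\mathsf B]=(a\cdot Jb)(ab^\top+ba^\top)-(a\cdot Gb)(ab^\top-ba^\top).
$$

If $G\ne0$, then $a\cdot Gb\ne0$ for a dense set of pairs. The matrices $M\mathsf A$ with $\mathsf A$ symmetric, together with their commutators, therefore span all $2d\times2d$ matrices.

We use the following consequence of this bracket condition, which is the main step in the proof of the Chow–Rashevskii theorem [16, chapter 3]. Let $m=4d^2$. In any neighbourhood of $0\in\mathbb R^m$ there is a point $\hat s$, and there are symmetric matrices $\mathsf A_1,\dots,\mathsf A_m$ of norm at most one, such that

$$
\psi_G(s)=e^{s_mM\mathsf A_m}\cdots e^{s_1M\mathsf A_1}
$$

has invertible differential at $\hat s$.

Apply the inverse function theorem with parameters. For all $G'$ near $G$, every matrix in a fixed neighbourhood of the identity equals $\psi_{G'}(\hat s)^{-1}\psi_{G'}(s)$ with $s$ near $\hat s$. Such a matrix is the propagator of a short, bounded, piecewise constant control. Taking it to be $\Sigma''^{1/2}\Sigma'^{-1/2}$, we obtain

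$$
D_{G'}(\Sigma',\Sigma'')\to0\qquad\text{as }G'\to G\text{ and }\Sigma',\Sigma''\to\Sigma. \tag{19}
$$

Finiteness and continuity follow from the triangle inequality and the connectedness of the set of states. For upper semicontinuity, apply a nearly optimal control to nearby data. Its length and endpoint change little, and (19) corrects the endpoint. ∎

## Appendix B. Proof of proposition 2.2

Let $\Sigma_t=S_t\Sigma S_t^\top$ and $\mathsf A^0=J^{-1}\dot SS^{-1}$. The matrix $\mathsf A^0$ is symmetric and generates $\Sigma_t$ in the absence of friction. On symmetric matrices define

$$
\mathcal LX=MX\Sigma_t+\Sigma_tXM^\top,\qquad(X,X')_G=\operatorname{Tr}(GX\Sigma_tX').
$$

The integrand of (6) is $(\mathsf A^0,\mathsf A^0)_G^{1/2}$. Since $\operatorname{Tr}(X\mathcal LX)=-2(X,X)_G\le0$, for each $\eta>0$ the equation

$$
(\mathcal L-\eta)X=G\mathsf A^0\Sigma_t+\Sigma_t\mathsf A^0G
$$

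has a unique solution, which is piecewise smooth in $t$. Set $\mathsf A=\mathsf A^0+X$. Pairing the equation with $X$ gives

$$
(\mathsf A,\mathsf A)_G+(X,X)_G+\eta\|X\|^2=(\mathsf A^0,\mathsf A^0)_G. \tag{20}
$$

Moreover, $\dot\Sigma_t=\mathcal L\mathsf A-\eta X$. By (20), we have $-\kappa\Sigma_t\le\eta X\le\kappa\Sigma_t$ with $\kappa=O(\sqrt\eta)$, uniformly in $t$.

Let $\Psi_t$ be the propagator of $M\mathsf A$, and put $E_t=\Psi_t^{-1}\Sigma_t\Psi_t^{-\top}$. Then $-\kappa E\le\dot E\le\kappa E$. The state $\tilde\Sigma_t=\Psi_t\Sigma_0\Psi_t^\top$ actually generated by $\mathsf A$ therefore satisfies

$$
e^{-\kappa}\Sigma_t\le\tilde\Sigma_t\le e^\kappa\Sigma_t .
$$

By (20), the length of this protocol is at most $e^{\kappa/2}$ times the right-hand side of (6). Its endpoint tends to $\Sigma_1$ as $\eta\downarrow0$. Proposition 2.1 concludes the proof. ∎
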